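# Ranking with Sunk Popularity: Near-Tight Regret in Horizon, Catalog Size and Saturation Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Tennenholtz et al. (2023) study ranking for users whose choices are biased by item popularity. For $N$ items that each saturate after $\tau$ selections, their welfare regret over $T$ rounds is $\tilde O(\sqrt T+H)$, where $H=N\tau$. They leave the improvement of the term $H$ open. We determine how far it can be improved. We fix the slate size and feature dimension, require a fixed level of variability under every ranking rule, and assume that the user distribution and the horizon $T\ge C\tau$ are known. If popularity increments are unknown and arbitrary, the minimax regret is $\tilde\Theta(\sqrt T+\min\{T,H\})$. If popularity grows with the selection count at a known rate, it is

$$\tilde\Theta\Big(\tau+\sqrt T+\min\big\{T^{3/4},\;H^{1/4}\sqrt T,\;H\big\}\Big).$$

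In the second case, regret $\tilde O(\tau+T^{3/4})$ is therefore attainable for catalogs of any size, yet the full term $H$ is unavoidable once $T\ge H^{3/2}$. The lower bound holds even when all qualities are known and only one bit of the model is hidden. The matching ranker deliberately makes small panels of items popular. We do not claim that it is computationally efficient.

## 1 Introduction

A recommender system (RS) helps to create the popularity that its users respond to. Each selection makes an item more attractive to later users, and it cannot be taken back. An RS that explores is therefore also investing in particular items, before it knows which investments will pay.

Tennenholtz et al. [1] formalize this feedback with a choice model that combines quality, position and a saturating popularity bias. They show that quality may be unidentifiable. Under a variability condition, they give an optimistic ranker with regret $\tilde O(\sqrt T+H)$, for fixed slate size, dimension and variability. Here $H$ is the number of selections needed to saturate the catalog. They observe that this term may be large, and suggest that further assumptions on the dynamics might reduce it. The question matters because the bound is vacuous whenever $T\le H$, as is natural for a large catalog.

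In this work we resolve the question, up to logarithmic factors, for their general dynamics and for count-based popularity with a known rate. For the latter, the minimax regret is $\tau$ plus the following quantity.

| Horizon | $T\le H$ | $H\le T\le H^{3/2}$ | $H^{3/2}\le T\le H^2$ | $T\ge H^2$ |
|---|---|---|---|---|
| Bound of [1] | vacuous | $H$ | $H$ | $\sqrt T$ |
| Minimax rate | $T^{3/4}$ | $H^{1/4}\sqrt T$ | $H$ | $\sqrt T$ |

Our contributions are as follows. Section 2 explains the mechanism informally. Section 3 states the model, in which the user distribution and horizon are known and variability holds for every ranking rule. In Section 4 we give the lower bound in all four regimes, for $T\ge C\tau$ (Theorem 1). We then show that arbitrary unknown increments force regret of order $\min\{T,H\}$ (Theorem 2). Finally, we construct a ranker that matches Theorem 1 against the optimal dynamic policy (Theorem 3). All proofs appear in the appendices.

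## 2 Sunk Popularity

We first describe informally the two effects behind our rates. Suppose that each user likes one item from a family $A$ and one from a family $B$, and that the two items are independent. The families have equal quality. One of them has a popularity ceiling that is higher by $\epsilon$, so it is eventually selected more often and creates more welfare.

### 2.1 Early Selections Are Investments

The RS can serve every user well by making all of $A$ popular, or all of $B$. Making half of each popular takes the same number of selections, but leaves a quarter of the users with no popular item that they like. Suppose the RS spends $m\le H$ rounds on the wrong family. It can then switch and lose about $m$, or stay and lose about $\epsilon T$.

### 2.2 Information Grows Quadratically

A ceiling becomes visible only when an item reaches it. After $m$ rounds, at most a fraction $m/H$ of the items can have done so. Hence about $m^2/H$ rounds are informative, and a gap $\epsilon\approx\sqrt H/m$ goes undetected. Balancing $m$ against $\epsilon T$ gives $m\approx H^{1/4}\sqrt T$. The lost investment is at most $H$. When $H>T$, a hard instance uses only as many items as can be saturated, which gives $T^{3/4}$.

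## 3 Problem Definition

### 3.1 Setup

We use the model of [1]. The catalog $\mathcal D$ has $N\ge M+2$ items. A slate $s=(I_1,\dots,I_M)\in\mathcal S$ is an ordered list of distinct items. In each round $t\le T$, a user $u_t$ is drawn independently from a known distribution on a finite set $\mathcal U$. The ranker sees $u_t$, shows a slate $s_t$, and observes the selection $c_t$, which may be empty. We write $n_t(I)$ for the number of selections of $I$ before round $t$, and call it the *count* of $I$. The horizon $T\ge2$ is known.

### 3.2 User Choice Model

Position $i$ has a quality $q_i(u,s)$, a popularity ceiling $b_i(u,s)$, and a known rank bias $\kappa_i\in[-1,1]$. Its disposition in round $t$ is

$$\delta_{t,i}=q_i(u_t,s_t)+\min\Big\{\sum_{k<t}\alpha_{k,i}(I_i,c_k),\;b_i(u_t,s_t)\Big\}+\kappa_i .$$

The user selects position $i$ with probability $z_i=e^{\delta_{t,i}}/(1+\sum_je^{\delta_{t,j}})$, and selects nothing with the remaining probability $z_0$. For a known integer $\tau\ge1$, we consider two kinds of dynamics.

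- **General dynamics.** The increments are unknown and nonnegative, with $\alpha_{k,i}(I,I)\ge1/\tau$.
- **Count dynamics.** The increments are $\alpha_{k,i}(I,c)=\mathbb 1\{I=c\}/\tau$. The popularity bias is then $\min\{n_t(I_i)/\tau,\,b_i\}$.

An item is *saturated* if its count is at least $\tau$. We set $H=N\tau$.

### 3.3 Optimality Criterion

The reward of a round is the expected quality of the selection, $\sum_iq_iz_i$. The regret $\mathrm{Reg}(T)$ is the expected total reward of an optimal ranker minus that of the learner. The optimal ranker knows the instance and plans for its own effect on popularity. Both start with all counts at zero.

### 3.4 Additional Modeling Assumptions

**Assumption 1 (Bounded linear form).** There are known features $x(u,s)=(x_q,x_p)\in\mathbb R^{d_q}\times\mathbb R^{d_p}$ with $\|x\|_2\le L$, where $L\ge2$. Let $\Psi$ be the set of $\psi=(\theta,\phi)$ such that $\|\psi\|_2\le L$, and $x_q^\top\theta\in[-1,1]$ and $x_p^\top\phi\in[0,1]$ for all $(u,s)$. Then $q_i=x_q^\top\theta_i^*$ and $b_i=x_p^\top\phi_i^*$ for unknown $\psi_i^*\in\Psi$.

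We write $d=d_q+d_p$. Dispositions lie in $[-2,3]$, so every outcome has probability at least
$$p:=e^{-2}/(1+Me^3).$$

**Assumption 2 (Variability).** There is $\rho\in(0,1)$ such that, for every map $\pi:\mathcal U\to\mathcal S$ and every $\psi=(\theta,\phi)\in\mathbb R^d$,
$$\mathbb E_u\big(x(u,\pi(u))^\top\psi\big)^2\ \ge\ (1-\rho)\,\mathbb E_u\big(x_q(u,\pi(u))^\top\theta\big)^2 .$$

This is the block-matrix condition of [1], written as a quadratic form. There it is imposed on the slates that the algorithm chooses. We impose it on every map, so that it is a property of the instance. This strengthens our lower bounds and restricts our upper bounds.

Below, $c$ and $C$ are positive constants that depend only on $M$ and $\rho$. The symbol $\lesssim$ hides a factor polynomial in $M$, $d$, $1/(1-\rho)$ and $\log(LT)$. It hides no dependence on $N$, $\tau$ or $|\mathcal U|$.

## 4 The Price of Saturation

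We begin with the lower bound, then analyze a baseline ranker, and finally give a ranker that matches the lower bound. Let

$$R^*=\tau+\sqrt T+\min\{T^{3/4},\,H^{1/4}\sqrt T,\,H\}.$$

### 4.1 A Lower Bound with Known Qualities

Fix $K\ge1$ with $2K+M\le N$, and $\epsilon\in[0,1/2]$. The *grid instances* use items $A_1,\dots,A_K$, $B_1,\dots,B_K$, an item $O$, and fillers $F_2,\dots,F_M$. Write $[I]=(I,F_2,\dots,F_M)$.

- With probability $\rho$ the user is *sensitive*, with type $(j,k)$ uniform on $\{1,\dots,K\}^2$. This user *matches* the slates $[A_j]$ and $[B_k]$. Otherwise the user is *neutral* and matches only $[O]$.
- We set $x_q=1$ on matched pairs and $x_q=-1$ on all others. Also $\theta_i^*=1$ and $\kappa_i=0$ for all $i$.
- We set $x_p=(1,0)$ on a matched $[A_j]$, $x_p=(0,1)$ on a matched $[B_k]$, and $x_p=0$ otherwise.
- In instance $A$, $\phi_1^*=(1,1-\epsilon)$. In instance $B$, $\phi_1^*=(1-\epsilon,1)$. In both, $\phi_i^*=0$ for $i\ge2$.

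The family with ceiling $1$ is *good*, and the other is *bad*. Assumption 1 holds with $L=2$. Assumption 2 holds because $x_q^2=1$ always, and neutral users have $x_p=0$ on every slate.

**Theorem 1 (Sunk popularity).** *Let $M\ge1$, $\rho\in(0,1)$, $N\ge M+2$ and $T\ge C\tau$. Under count dynamics, there is a pair of grid instances such that every ranker has $\mathrm{Reg}(T)\ge cR^*$ on one of them.*

The two instances have the same qualities, so this obstruction is separate from the nonidentifiability of [1]. Padding with zeros extends the theorem to all $d_q\ge1$ and $d_p\ge2$.

### 4.2 The Saturating Ranker

To *promote* an item to level $\ell$, the ranker shows it to every user until its count is at least $\ell$. This takes at most $\ell/p$ rounds in expectation. The *saturating ranker* promotes every item to level $\tau$ and then acts optimistically. Under general dynamics this simple strategy is already near-optimal.

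**Theorem 2 (General dynamics).** *Under Assumptions 1 and 2 and general dynamics, the saturating ranker has $\mathrm{Reg}(T)\lesssim\sqrt T+\min\{T,H\}$. Conversely, if $N\ge M+2$ and $T\ge C\tau$, every ranker has $\mathrm{Reg}(T)\ge c(\sqrt T+\min\{T,H\})$ on some such instance with $d_q=1$ and $d_p=2$.*

The upper bound has the order stated in [1]. We include a short proof under our assumptions. The lower bound uses increments that depend on time and act across items, both of which [1] allows. It shows that any improvement requires some restriction on the dynamics.

### 4.3 The Panel Ranker

We return to count dynamics. If $H<T^{2/3}$ or $\tau>T$, then Theorem 2 already gives regret $\lesssim R^*$, and the panel ranker is defined to be the saturating ranker. Otherwise, set
$$G=\min\{T,H\},\qquad m=\big\lceil\max\{\tau,\,G^{1/4}\sqrt T\}\big\rceil,\qquad\varepsilon=m/T .$$

The ranker runs several separate *regressions*. Each concerns one position $i$, and records vectors $y_t$ together with the observed selections. It maintains $V=L^{-2}I+\sum y_ty_t^\top$ and an estimate $\hat\psi$ of $\psi_i^*$ with confidence radius $\beta\lesssim1$ (Lemma 8). Let $\nu_V(y)=\min\{1,y^\top V^{-1}y\}$.

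**Survey$(i,\ell,\mathcal A)$.** Here $\ell\le\tau$ is a level and $\mathcal A\subseteq\mathcal U\times\mathcal S$. Start a new regression and repeat the following epoch.

1. Freeze the current $(\hat\psi,V)$ and set $f(u,s)=\nu_V(x(u,s))\,\mathbb 1_{\mathcal A}(u,s)$.
2. Choose a nonempty *panel* $P$ of at most $\lceil m/\ell\rceil$ items that maximizes $F(P)=\mathbb E_u\max_{s:I_i\in P}f(u,s)$. Promote its items to level $\ell$.
3. For $m$ rounds, show a slate with $I_i\in P$ that maximizes $f(u_t,s)$. Record $x(u_t,s_t)$ whenever $(u_t,s_t)\in\mathcal A$.
4. If these rounds have $\sum_tf(u_t,s_t)<1$, return the frozen $\hat\psi$ and the width $w=\beta\sqrt f$.

**Algorithm 1 (Panel ranker).** Let $\ell_0=\tau$ and $\ell_{r+1}=\lceil\ell_r/2\rceil$, ending at the first level equal to $1$. All steps stop at the horizon.

1. *Fresh items.* For each position $i$, run a new regression for $\lceil\varepsilon^{-2}\rceil$ rounds, with $y=(x_q,0)$. In each round, among slates with $n_t(I_i)\le\varepsilon\tau$, show one that maximizes $\nu_V(y)$ and record it. If there is none, record nothing. Let $\hat\theta$ be the final estimate of $\theta_i^*$ and let $w_{\rm f}=\beta\sqrt{\nu_V(y)}$.
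2. *Descent.* For each position $i$, let $\mathcal C_{-1}=\{\psi\in\Psi:|x_q^\top(\theta-\hat\theta)|\le w_{\rm f}\text{ everywhere}\}$. For each level $r=0,1,\dots$ in turn, set
$$\mathcal A_r=\{(u,s):x_p^\top\phi\le\ell_r/\tau\text{ for all }\psi\in\mathcal C_{r-1}\},$$
$$(\hat\psi^r,w_r)=\mathrm{Survey}(i,\ell_r,\mathcal A_r),$$
$$\mathcal C_r=\{\psi\in\mathcal C_{r-1}:|x^\top(\psi-\hat\psi^r)|\le w_r\text{ on }\mathcal A_r\}.$$
Let $\hat\psi_i$ be any member of the last set, or $0$ if it is empty.
3. *Anchors.* Promote a fixed set $J$ of $M-1$ items to level $\tau$.
4. *Commit.* For the remaining rounds, follow an optimal dynamic ranker for $(\hat\psi_1,\dots,\hat\psi_M)$.

The descent addresses a difficulty specific to large catalogs. An optimal ranker may use very many items at low counts, and their ceilings matter only if they are low too. Once a ceiling is known to be low, a short promotion reveals it, so the ranker can afford a larger panel.

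**Theorem 3 (Matching upper bound).** *Under Assumptions 1 and 2 and count dynamics, with known $\tau$, $T$ and user distribution, the panel ranker has $\mathrm{Reg}(T)\lesssim R^*$.*

## 5 Related Work

**Popularity and self-reinforcement.** Our model and question come from [1]. Their lower bound concerns instances without variability, and does not address the catalog term. Shah et al. [2] show that positive externalities amplify early mistakes in a bandit with a fixed set of arms. Ye et al. [3] study logit choice with history effects, and obtain $\tilde O(\sqrt T)$ regret up to planning errors. Their state is low-dimensional and forgets the past, whereas ours has one irreversible count per item.

**Rising bandits.** In rested rising bandits, an arm improves as it is played [4, 5]. The closest lower bound is that of Amichay and Mansour [6], who prove the rate $\tilde\Theta(T^{4/5}N^{3/5})$ for $N$ arms with unrelated linear drifts. We borrow their observation that each play made before the arms can be distinguished may cost a constant. In their setting the optimal policy plays one arm. Here parameters are shared and different users need different items, which leads to the grid construction and to different rates.

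**Contextual bandits.** Our surveys adapt the maximum-uncertainty exploration of Zanette et al. [7] and the determinant arguments of Abbasi-Yadkori et al. [8] to items that must first be promoted. We also use barycentric spanners [9], the simulation argument of Kearns and Singh [10], and a sorting-into-blocks step familiar from compressed sensing [11].

## 6 Conclusion

We determined how welfare regret depends on the horizon, the catalog size and the saturation time, up to logarithmic factors. Under known count dynamics, the catalog term of [1] can be reduced at horizons well below $H^{3/2}$, and cannot be reduced beyond that point.

Our analysis has limitations. We have not optimized the dependence on $M$, $d$ or $\rho$. The panel ranker needs the user distribution and the growth rate, and it solves its design and planning problems exactly. Efficient versions remain open, as do intermediate dynamics such as unknown but time-invariant rates.

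---

## A Proof of Theorem 1

Throughout this appendix, counts are capped at $\tau$ and $T\ge CK\tau$ for a sufficiently large $C$.

Consider a matched slate whose first item has popularity bias $y\in[0,1]$. Let $Z(y)=1+(M-1)e+e^{1+y}$. The reward is $r(y)=1-1/Z(y)$, and the first item is selected with probability $\sigma(y)=e^{1+y}/Z(y)$. Both functions increase. Moreover $r'\ge c$ and $r(0)\ge1/2$.

Define the *loss* of a round as a baseline minus the reward. The baseline is $r(1)$ for a sensitive user and $r(0)$ for a neutral user. Losses are nonnegative, and regret is a difference of expected total losses.

**A potential for one item.** Put $l(n)=r(1)-r(n/\tau)$, $\sigma_n=\sigma(n/\tau)$ and $\lambda=\rho/K$. Let $X_h^n$ be the chain on $\{0,\dots,\tau\}$ that starts at $n$ and moves from $k<\tau$ to $k+1$ with probability $\lambda\sigma_k$. This is the count of a good item that is shown exactly to the users who match it. Define
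$$g_h(n)=\mathbb E\,l(X_h^n),\qquad\Phi_h(n)=\lambda\sum_{h'<h}g_{h'}(n),\qquad\Delta_h(n)=\Phi_h(n)-\Phi_h(n+1),$$
with $\Delta_h(\tau)=0$. The ranker that always shows the matched good slate, or $[O]$, has expected loss $K\Phi_T(0)$.

Two copies of the chain can be coupled so that they never cross. Hence $g_h$ is nonnegative and nonincreasing, and $\Delta_h\ge0$. Conditioning on the first step gives $\Phi_{h+1}(n)=\lambda l(n)+\Phi_h(n)-\lambda\sigma_n\Delta_h(n)$. Equivalently,
$$g_h(n)=l(n)-\sigma_n\Delta_h(n).\tag{1}$$
It follows that $\Delta_h(n)\le l(n)/\sigma_n=(e^{1-n/\tau}-1)/Z(1)\le1$.

The chain reaches $\tau$ in expected time at most $\tau/(\lambda p)$, so Markov's inequality gives $g_h(n)\le K\tau/(\rho ph)$. For $n\le\tau/2$ we have $l(n)\ge r(1)-r(1/2)$. By (1), $\Delta_h(n)\ge c$ for these $n$ whenever $h\ge T/2$. Therefore
$$\Phi_h(0)-\Phi_h(n)\ge cn\qquad(0\le n\le\tau,\ h\ge T/2).\tag{2}$$

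Let $D$ count the rounds with an unmatched slate. Let $S$ count the rounds with a matched slate whose first item is bad and saturated. With $T_1=\lfloor T/2\rfloor$, define the *overlap*
$$\Xi=\frac1K\sum_{j,k}\min\{n_{T_1+1}(A_j),\,n_{T_1+1}(B_k)\}.$$

**Lemma 1.** *In either grid instance, every ranker has $\mathrm{Reg}(T)\ge c\,\mathbb E[\Xi+D+\epsilon S]$.*

*Proof.* For a vector of counts $n$, let
$$U_h(n)=\sum_j\Phi_h(n(A_j))+\sum_k\Phi_h(n(B_k))-K\Phi_h(0).$$
Fix a round $t$ and put $h=T-t$. Let $\xi_t$ be the loss of the round plus $U_h(n_{t+1})-U_h(n_t)$. Given the past, the user and the slate, the expectation of $\xi_t$ is as follows.

- For a neutral user and $[O]$, it is $0$.
- For a matched good item with count $n$, it is $g_h(n)$, by (1).
- For a matched bad item with count $n$, put $y=\min\{n/\tau,1-\epsilon\}$. It is $r(1)-r(y)-\sigma(y)\Delta_h(n)$, which is at least $g_h(n)+c\epsilon\mathbb 1\{n=\tau\}$.
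- For an unmatched slate, any selection has quality $-1$ and lowers $U_h$ by at most $1$. So it is at least the baseline. The baseline is at least $1/2$ for a neutral user, and at least $l(0)+1/2\ge g_h(0)+1/2$ for a sensitive user.

Write $a_j=g_h(n_t(A_j))$ and $a'_k=g_h(n_t(B_k))$. Let $D_t$ and $S_t$ indicate that round $t$ is counted in $D$ and $S$. Averaging over the user gives
$$\mathbb E_{t-1}\xi_t\ge\rho\,\mathbb E_{j,k}\min\{a_j,a'_k\}+c\,\mathbb E_{t-1}[D_t+\epsilon S_t].$$
By definition,
$$U_{h+1}(n_t)-U_h(n_t)=\rho\,\mathbb E_{j,k}[a_j+a'_k-g_h(0)].$$
Let $o_t(j,k)=\min\{n_t(A_j),n_t(B_k)\}$, so that $\max\{a_j,a'_k\}=g_h(o_t(j,k))$. Subtract the second display from the first and sum over $t$. Since $U_0=0$, the potentials telescope:
$$\mathbb E[\text{total loss}]-U_T(n_1)\ge\rho\sum_{t\le T}\mathbb E\,\mathbb E_{j,k}\big[g_{T-t}(0)-g_{T-t}(o_t(j,k))\big]+c\,\mathbb E[D+\epsilon S].\tag{3}$$
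This holds for any horizon and any initial counts, and every term on the right is nonnegative.

For $n_1=0$ we have $U_T(0)=K\Phi_T(0)$, so the left side is at most the regret. On the right, keep only the rounds $t>T_1$, for which $o_t\ge o_{T_1+1}$. They contribute at least
$$K\,\mathbb E\,\mathbb E_{j,k}\big[\Phi_{T-T_1}(0)-\Phi_{T-T_1}(o_{T_1+1}(j,k))\big].$$
By (2), this is at least $c\,\mathbb E\,\Xi$. ∎

**Lemma 2.** *Let $\eta=\rho p/6$, and let $m\le K\tau/2$ be a positive integer. Suppose that $m\le\tau/2$ or $\epsilon m\le\eta\sqrt{K\tau}$. Then every ranker has regret at least $c\min\{m,\epsilon T\}$ on one of the two instances.*

*Proof.* *The first $m$ rounds reveal little.* The two instances give the same selection law unless the slate is matched and its first item is a family item with count above $\tau/2$. During the first $m$ rounds there are at most $2m/\tau$ such items, and there are none if $m\le\tau/2$. A new user matches one of them with probability at most $2m/(K\tau)$.

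By Lemma 7(a) and the chain rule, the divergence between the two laws of the first $m$ rounds is at most $\epsilon^2m^2/(4K\tau)$. It is zero if $m\le\tau/2$. By Pinsker's inequality, their total variation distance is at most $\eta/2$.

*The ranker must invest.* Let $Y_A$ and $Y_B$ be the total counts of the two families after $m$ rounds. Both are at most $m$. In these rounds at most $K/2$ items are saturated. So, with conditional probability at least $\rho/2$, the user is sensitive and both of the user's items are unsaturated. Such a round either is unmatched or increases $Y_A+Y_B$ with probability at least $p$. Hence $\mathbb E[D+Y_A+Y_B]\ge3\eta m$ in instance $A$.

If $\mathbb E D\ge\eta m$ there, Lemma 1 finishes the proof. Otherwise one of $Y_A,Y_B$, call it $Y$, has mean at least $\eta m$ in instance $A$. Its mean is then at least $\eta m/2$ in both instances. We now work in the instance where the family of $Y$ is bad.

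*Both switching and staying are costly.* Let $\mathcal E$ be the event that fewer than half of the good items are saturated after $T_1$ rounds. Since $m\le T_1$, we have $\Xi\ge Y/2$ outside $\mathcal E$. If $\mathbb E[Y\mathbb 1_{\mathcal E^c}]\ge\eta m/4$, Lemma 1 gives regret at least $cm$.

Otherwise $\mathbb E[Y\mathbb 1_{\mathcal E}]\ge\eta m/4$, so $\mathbb P(\mathcal E)\ge\eta/4$. Counts never decrease. Thus, before each round $t\le T_1$, fewer than half of the good items are saturated with probability at least $\eta/4$. In expectation, at least $\rho\eta T_1/8$ rounds therefore have a sensitive user whose good item is unsaturated.

Each such round is counted in $D$, is counted in $S$, or shows a matched unsaturated family item. By Lemma 7(d), rounds of the last kind number at most $2K\tau/p$ in expectation. So
$$\mathbb E[D+S]\ge\rho\eta T_1/8-2K\tau/p\ge cT,$$
and Lemma 1 gives regret at least $c\epsilon T$. ∎

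*Proof of Theorem 1.* We give one pair of instances for each term of $R^*$, and use the pair for the largest term.

*The term $\sqrt T$.* Take $K=1$ and $\epsilon=\rho/(2\sqrt T)$. The divergence over all $T$ rounds is at most $T\epsilon^2/8$, so the total variation distance is at most $\rho/8$. Let $S_A$ and $S_B$ count the matched rounds that show a saturated $A_1$ and a saturated $B_1$, respectively. In instance $A$,
$$\mathbb E[D+S_A+S_B]\ge\rho T-2\tau/p\ge\rho T/2 .$$
So one of $D+S_A$ and $D+S_B$ has mean at least $\rho T/4$ there, and at least $\rho T/8$ in both instances. In the instance where that family is bad, Lemma 1 gives regret at least $c\sqrt T$.

*The term $\tau$.* Apply Lemma 2 with $K=1$, $m=\lfloor\tau/2\rfloor$ and $\epsilon=1/2$.

*The minimum.* Take $K=\min\{\lfloor(N-M)/2\rfloor,\lfloor T/(C\tau)\rfloor\}$, so that $K\tau\ge c\min\{T,H\}$. Set
$$m=\Big\lfloor\tfrac12\min\{K\tau,(K\tau)^{1/4}\sqrt T\}\Big\rfloor,\qquad\epsilon=\eta m/T .$$
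Then $\epsilon m\le\eta\sqrt{K\tau}$. Lemma 2 gives regret at least $cm$, which has the order of $\min\{T^{3/4},H^{1/4}\sqrt T,H\}$.

If $m=0$ in either of the last two cases, the corresponding term is bounded by a constant, and the first case covers it. ∎

## B Proof of Theorem 2

**Lower bound.** Count dynamics are a special case of general dynamics, so Theorem 1 gives regret at least $c(\tau+\sqrt T)$. This suffices if $N<2/p$, or if $\min\{T,H\}$ is bounded by a constant.

Otherwise, take the grid instance with $\epsilon=0$ and with $K$ as in the last case above. Draw a *key* item $c^*$ uniformly from $\mathcal D$. Set $\alpha_{1,i}(I,c^*)=1$ for all $I$ and $i$, and leave all other increments as in count dynamics. If the key is selected in round 1, every popularity bias immediately reaches its ceiling.

A ranker that knows the key can show it in round 1, and afterwards show the matched slate from family $A$, or $[O]$. Its expected loss is at most $2+(1-p)K\Phi_{T-1}(0)$.

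For any learner, the key is selected in round 1 with probability at most $1/N$. If it is not selected, (3) shows that the remaining expected loss is at least $U_{T-1}(n_2)\ge K\Phi_{T-1}(0)-1$. By (2), the regret averaged over keys is at least
$$(p-1/N)K\Phi_{T-1}(0)-3\ \ge\ c\min\{T,H\}.$$

**Upper bound.** Let $\bar r(u,s;\psi)$ be the reward of a saturated slate under $\psi\in\Psi^M$, and let $\bar v(\psi)=\mathbb E_u\max_s\bar r(u,s;\psi)$. By Lemma 7(d), any ranker shows an unsaturated item in at most $H/p$ rounds in expectation. The optimal value is therefore at most $T\bar v(\psi^*)+2H/p$. The initial promotions cost at most another $2H/p$.

After these promotions, the ranker runs one regression per position and records $x(u_t,s_t)$ in every round. Before round $t$, it chooses $\tilde\psi\in\Psi^M$ to maximize $\bar v$ subject to $\|\tilde\psi_i-\hat\psi_i\|_V\le\beta$ for all $i$. It then shows a slate that maximizes $\bar r(u_t,s;\tilde\psi)$.

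Suppose that $\psi^*$ is feasible. Optimism, Lemma 7(a) and Assumption 2 give
$$\begin{aligned}\bar v(\psi^*)-\mathbb E_{t-1}\bar r(u_t,s_t;\psi^*)&\le\sum_i\mathbb E_{t-1}\Big[|x_q^\top(\tilde\theta_i-\theta_i^*)|+2|x^\top(\tilde\psi_i-\psi_i^*)|\Big]\\&\lesssim\sum_i\sqrt{\mathbb E_{t-1}\big(x^\top(\tilde\psi_i-\psi_i^*)\big)^2}\ \lesssim\ \sqrt{\mathbb E_{t-1}\nu_V(x)} .\end{aligned}$$
By Cauchy–Schwarz and Lemma 7(c), the expected sum over $t$ is $\lesssim\sqrt T$. By Lemma 8, $\psi^*$ is ever infeasible with probability at most $M/T$, which adds at most $2M$. Finally, regret never exceeds $2T$. ∎

## C Proof of Theorem 3

We may assume that $H\ge T^{2/3}$ and $\tau\le T$. Then $T^{2/3}\le m\le T$, and
$$\tau\le m,\qquad1/m\le\varepsilon^2,\qquad G/m^2\le\varepsilon^2,\qquad\varepsilon^{-3}\le T.\tag{4}$$

We apply Lemmas 7(b) and 8 a total of $\lesssim1$ times, each time conditionally on the past. Each application fails with probability at most $1/T$, so failures add $\lesssim1$ to the regret. The accuracy statements below hold on the event that no application fails and the procedures finish before the horizon. The bounds on expected duration hold regardless.

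**Lemma 3 (Surveys).** *Survey$(i,\ell,\mathcal A)$ uses $\lesssim m$ rounds in expectation. Suppose that $b_i\le\ell/\tau$ on $\mathcal A$. Then its output satisfies $|x^\top(\hat\psi-\psi_i^*)|\le w$ on $\mathcal A$. Moreover, for all weights $a\in[0,1]^{\mathcal D}$ with $\ell\|a\|_1\le2MG$,*
$$\mathbb E_u\max_s\,a(I_i)\,w(u,s)^2\lesssim\varepsilon^2 .$$

*Proof.* Let $k=\lceil m/\ell\rceil$, so that $k\ell\le2m$. An epoch takes at most $2m/p+m$ rounds in expectation. If a non-final epoch adds $W$ to the design matrix, then
$$\det(V+W)/\det V\ge1+\operatorname{tr}(V^{-1}W)\ge2 .$$
By Lemma 7(c), there are at most $\Gamma+1\lesssim1$ epochs.

In a recorded round, $n_t(I_i)/\tau\ge\ell/\tau\ge b_i$. So $\delta_{t,i}=x^\top\psi_i^*+\kappa_i$, and Lemma 8 gives the width bound.

In the final epoch, Lemma 7(b) gives $mF(P)\le2+2\log T$. Since $P$ maximizes $F$, the same bound holds for every set of at most $k$ items.

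Sort the items by decreasing weight and cut them into consecutive blocks $P_1,P_2,\dots$ of size $k$, with the last possibly smaller. The largest weight in $P_{j+1}$ is at most the average weight in $P_j$. Hence
$$\mathbb E_u\max_sa(I_i)f(u,s)\le\sum_j\Big(\max_{P_j}a\Big)F(P_j)\le\Big(1+\frac{\|a\|_1}k\Big)F(P)\lesssim\frac1m+\frac G{m^2}.$$
Now use (4) and $w^2=\beta^2f$. ∎

For the next two lemmas, fix a position $i$.

**Lemma 4 (Qualities).** *Every $\mathcal C_r$ contains $\psi_i^*$. The width $\omega(u,s)=\max_{\psi,\psi'\in\mathcal C_0}|x_q^\top(\theta-\theta')|$ satisfies $\mathbb E_u\max_s\omega(u,s)\lesssim\varepsilon$.*

*Proof.* Each recorded round of Step 1 has popularity bias at most $\varepsilon$ in position $i$. The squares of these biases sum to at most $2$, so Lemma 8 gives $\psi_i^*\in\mathcal C_{-1}$. If $\psi_i^*\in\mathcal C_{r-1}$, then $b_i\le\ell_r/\tau$ on $\mathcal A_r$, and Lemma 3 gives $\psi_i^*\in\mathcal C_r$.

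Let $Q$ be the set of items whose count exceeds $\varepsilon\tau$ at the end of Step 1. That step lasts at most $2M/\varepsilon^2$ rounds. By (4),
$$\tau|Q|\le\min\{H,\,2M\varepsilon^{-3}\}\le2MG .$$

Items outside $Q$ were eligible throughout Step 1, and $\nu_V$ only decreases over time. Lemma 7(b) and (c) therefore give
$$\lceil\varepsilon^{-2}\rceil\;\mathbb E_u\max_{s:I_i\notin Q}w_{\rm f}^2\le\beta^2(2\Gamma+2\log T)\lesssim1,$$
where an empty maximum is $0$. Next, $\mathcal A_0=\mathcal U\times\mathcal S$, so Lemma 3 with $a=\mathbb 1_Q$ gives $\mathbb E_u\max_{s:I_i\in Q}w_0^2\lesssim\varepsilon^2$.

Take $\psi,\psi'\in\mathcal C_0$. If $Q$ is nonempty, apply Assumption 2 to the map that maximizes $|x_q^\top(\theta-\theta')|$ over slates with $I_i\in Q$. We obtain
$$\mathbb E_u\max_s\big(x_q^\top(\theta-\theta')\big)^2\le4\,\mathbb E_u\max_{s:I_i\notin Q}w_{\rm f}^2+\frac4{1-\rho}\,\mathbb E_u\max_{s:I_i\in Q}w_0^2\lesssim\varepsilon^2.\tag{5}$$

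The differences $\theta-\theta'$ form a compact set. From it, choose a basis $\vartheta_1,\vartheta_2,\dots$ of its span with maximal volume. By Cramer's rule, every difference is a combination of these vectors with coefficients in $[-1,1]$ (a barycentric spanner [9]). Thus $\omega\le\sum_j|x_q^\top\vartheta_j|$. There are at most $d$ terms, and (5) applies to each. ∎

**Lemma 5 (Accuracy at all reachable counts).** *Let $n$ be any vector of counts with $\|n\|_1\le T$. Let $\hat q_i$ and $\hat\delta_i$ be the quality and disposition at $n$ under $\hat\psi_i$. Then*
$$\mathbb E_u\max_s\big(|\hat q_i-q_i|+|\hat\delta_i-\delta_i|\big)\lesssim\varepsilon .$$

*Proof.* We have $|\hat q_i-q_i|\le\omega$, so it remains to bound the error in the popularity bias. Fix $(u,s)$, write $k=n(I_i)$, and let
$$E=\big|\min\{k/\tau,\hat b_i\}-\min\{k/\tau,b_i\}\big|.$$
Put $W_r=2w_r+\omega$. On $\mathcal A_r$, the ceilings given by any two members of $\mathcal C_r$ differ by at most $W_r$. We claim that
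$$E\le4\sum_r\min\{1,k/\ell_r\}\,W_r(u,s).\tag{6}$$

If $k=0$, then $E=0$. Otherwise, let $r$ be the largest index such that $(u,s)\in\mathcal A_r$ and either $r=0$ or $\ell_r\ge2k$. If $\ell_r\le4k$, then $E\le W_r$ proves (6).

If $\ell_r>4k$, then level $r+1$ exists and $\ell_{r+1}\ge\ell_r/2>2k$. By maximality, $(u,s)\notin\mathcal A_{r+1}$. So some member of $\mathcal C_r$ has a ceiling above $\ell_r/(2\tau)$ at $(u,s)$. There are two cases.

- If $W_r\le\ell_r/(4\tau)$, then $b_i$ and $\hat b_i$ both exceed $\ell_r/(4\tau)>k/\tau$, and $E=0$.
- If $W_r>\ell_r/(4\tau)$, then $E\le k/\tau\le4(k/\ell_r)W_r$.

This proves (6). The weights $a_r(I)=\min\{1,n(I)/\ell_r\}$ satisfy $\ell_r\|a_r\|_1\le\min\{H,T\}=G$. Since $a_r^2\le a_r$, Lemma 3 and Jensen's inequality give $\mathbb E_u\max_sa_r(I_i)w_r\lesssim\varepsilon$. Sum over the at most $2+\log_2T$ levels and use Lemma 4. ∎

It remains to show that the feedback loop does not amplify small errors. From now on, counts are capped at $\tau$, and $n+e_I$ denotes $n$ after one more selection of $I$. Let $v_h(n)$ be the optimal value with $h$ rounds left. Call $n$ *anchored* if every item of $J$ is saturated. Let $\bar n$ be $n$ with these items raised to $\tau$. Put $\Lambda'=2+2/p$ and $\Lambda=e^2\Lambda'$.

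**Lemma 6 (Stability).** *For every parameter in $\Psi^M$ and every $h$:*

*(a) If $n$ is anchored, then $|v_h(n+e_I)-v_h(n)|\le\Lambda$ for every item $I$.*

*(b) For every $n$, $v_h(n)\le v_h(\bar n)+(4+4\Lambda)\|\bar n-n\|_1$.*

*Proof.* (a) We may assume that $I$ is unsaturated, so $I\notin J$. From $n$, show $I$ together with $J$ until $I$ is selected, and then act optimally. Selections of anchors do not change the state. Each waiting round earns at least $-1$, and $v_{h-1}\ge v_h-1$. Therefore
$$v_h(n+e_I)-v_h(n)\le2/p.\tag{7}$$

For the other direction, define $\Lambda_\tau=0$ and $\Lambda_k=\Lambda_{k+1}+(2/\tau)(\Lambda_{k+1}+\Lambda')$. Then $\Lambda_k\le(1+2/\tau)^\tau\Lambda'\le\Lambda$. We show by induction on $h$ that
$$v_h(n)-v_h(n+e_I)\le\Lambda_k\qquad\text{for all anchored }n\text{ with }n(I)=k .$$
The cases $h=0$ and $k=\tau$ are trivial. For each user, show at $n+e_I$ the slate that is optimal at $n$. If $I$ is not in this slate, the outcome laws agree and the induction hypothesis applies.

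Suppose that $I$ is in position $i$, and is selected with probability $z_i$ at $n$. At $n+e_I$ its disposition is larger by at most $1/\tau$. Its probability rises by some $\zeta\le2z_i/\tau$, and no other outcome becomes more likely. Couple the two outcomes as follows.

- With probability $z_i$, both select $I$. The value difference is at most $\Lambda_{k+1}$.
- With probability $\zeta$, only the second selects $I$, and the first moves to a state $n'$. The rewards differ by at most $2$. By (7) and two uses of the induction hypothesis, $v_{h-1}(n')-v_{h-1}(n+2e_I)\le2/p+\Lambda_k+\Lambda_{k+1}$.
- Otherwise they have the same outcome, which is not $I$. The difference is at most $\Lambda_k$.

The expected difference is at most $\Lambda_k-z_i(\Lambda_k-\Lambda_{k+1})+\zeta(\Lambda'+\Lambda_{k+1})\le\Lambda_k$.

(b) We use induction on $h$. Fix a user and the slate that is optimal at $n$. Let $z$ and $\bar z$ be its outcome laws at $n$ and $\bar n$. Let $\zeta$ be the probability under $z$ of selecting an unsaturated anchor. Only these items have different dispositions at $\bar n$, and they are larger by at most $1$. So $\mathrm{TV}(z,\bar z)\le(e-1)\zeta\le2\zeta$.

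Let $n^j$ be the state after outcome $j$, and set $q_0=0$. By the induction hypothesis,
$$\sum_jz_j\big[q_j+v_{h-1}(n^j)\big]\le\sum_jz_j\big[q_j+v_{h-1}(\overline{n^j})\big]+(4+4\Lambda)\big(\|\bar n-n\|_1-\zeta\big).$$
The state $\overline{n^j}$ is the successor of $\bar n$ under outcome $j$. By (a), the brackets on the right vary over a range of at most $2+2\Lambda$. Replacing $z$ by $\bar z$ there costs at most $(4+4\Lambda)\zeta$, which the last term absorbs. Averaging over the user completes the induction. ∎

*Proof of Theorem 3.* Let $T_0\le T$ be the number of rounds spent in Steps 1–3. By (4) and Lemma 3, $\mathbb ET_0\lesssim m$. If $T_0=T$, the shortfall from the optimal value is at most $2T_0$.

Otherwise, Step 4 begins at an anchored state $n_0$ with $\|n_0\|_1\le T_0$. Lemma 6, applied to the true parameter, gives
$$v_T(0)\le v_{T-T_0}(n_0)+(1+\Lambda)T_0+(4+4\Lambda)M\tau.\tag{8}$$

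Let $\hat v$ be the optimal value function under $\hat\psi$. Fix an anchored state $n$ with $\|n\|_1\le T$, a user and a slate. Compare the quantity $\sum_jz_j[q_j+\hat v_{h-1}(n^j)]$ under the true and the estimated $(z,q)$. By Lemma 6(a) for $\hat\psi$ and Lemma 7(a), the two differ by at most
$$\|\hat q-q\|_\infty+(2+2\Lambda)\|\hat\delta-\delta\|_\infty .$$
Maximize this over slates and average over users. By Lemma 5, the result is at most some $\varepsilon'\lesssim\varepsilon$, uniformly in $n$.

Backward induction on $h$ now applies to all anchored states with $\|n\|_1\le T-h$. It shows that $v_h(n)$ and the true value of the committed ranker are both within $h\varepsilon'$ of $\hat v_h(n)$. So Step 4 earns at least $v_{T-T_0}(n_0)-2T\varepsilon'$. The earlier steps earn at least $-T_0$. Together with (8),
$$\mathrm{Reg}(T)\lesssim\mathbb ET_0+\tau+T\varepsilon\lesssim m\lesssim R^* .$$
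The last step uses $G^{1/4}\sqrt T=\min\{T^{3/4},H^{1/4}\sqrt T\}\le H$, which holds because $H\ge T^{2/3}$. ∎

## D Useful Lemmas

Both lemmas are standard. We state them in the form used above.

**Lemma 7.**

*(a) The outcome laws of dispositions $\delta$ and $\delta'$ are within total variation distance $\|\delta-\delta'\|_\infty$. If $\delta$ and $\delta'$ differ in one coordinate only, by at most $\epsilon$, their Kullback–Leibler divergence is at most $\epsilon^2/8$.*

*(b) For adapted $X_1,\dots,X_k\in[0,1]$, with probability at least $1-1/T$ we have $\sum_t\mathbb E_{t-1}X_t\le2\sum_tX_t+2\log T$.*

*(c) Let $V_1=L^{-2}I$ and $V_{t+1}=V_t+y_ty_t^\top$ for at most $T$ vectors with $\|y_t\|_2\le L$. Then*
$$\sum_t\nu_{V_t}(y_t)\le\log_2\frac{\det V_{\rm final}}{\det V_1}\le\Gamma:=d\log_2(1+TL^4).$$

*(d) Suppose that a nondecreasing counter stays in $[0,A]$, and that in certain rounds, marked before the selection, it rises by one with conditional probability at least $p$. Then the expected number of marked rounds is at most $A/p$.*

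*Proof.* (a) Along the direction $\gamma=\delta'-\delta$, with $\gamma_0=0$, the derivative of $z_j$ is $z_j(\gamma_j-\sum_kz_k\gamma_k)$. The absolute values sum to at most $2\|\gamma\|_\infty$. The divergence is the Bregman divergence of the log-partition function, whose second derivative in one coordinate is at most $1/4$.

(b) We have $\mathbb E_{t-1}e^{-X_t}\le\exp(-\mathbb E_{t-1}X_t/2)$. Apply Markov's inequality to the resulting supermartingale.

(c) Use $\min\{1,a\}\le\log_2(1+a)$ and $\det V_{t+1}=(1+y_t^\top V_t^{-1}y_t)\det V_t$, as in [8].

(d) The expected total rise is at least $p$ times the expected number of marked rounds. ∎

**Lemma 8 (Regression).** *Fix a position $i$. Suppose that rounds are marked for recording before the selection is seen. Suppose that in each recorded round $y_t$ is $x(u_t,s_t)$ or $(x_q(u_t,s_t),0)$, and*
$$\delta_{t,i}=y_t^\top\psi_i^*+\kappa_i+e_t,\qquad\text{with }\sum_te_t^2\le2 .$$
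*There are an estimator $\hat\psi\in\Psi$ and a known $\beta\ge3$, with $\beta^2=O(Md\log(LT))$, such that with probability at least $1-1/T$ we have $\|\hat\psi-\psi_i^*\|_V\le\beta$ at all times. In particular, $|y^\top(\hat\psi-\psi_i^*)|\le\beta\sqrt{\nu_V(y)}$ for every $y$ of either form.*

*Proof.* Let $\mu$ be the logistic function. Let $\chi_t$ indicate that the outcome is position $i$ or no selection, and let $Y_t$ indicate position $i$. Condition on the past, the user and the slate. Then $\chi_t=1$ with probability at least $p$. Given $\chi_t=1$, the variable $Y_t$ is Bernoulli with mean $\mu(\delta_{t,i})$.

Let $\mathcal N\subseteq\Psi$ be a $1/(LT)$-net of size at most $(1+2L^2T)^d$. Let $\hat\psi$ minimize $\sum_t\chi_t(Y_t-\mu(y_t^\top\psi+\kappa_i))^2$ over $\mathcal N$. Define
$$\gamma_t(\psi)=\mu(y_t^\top\psi+\kappa_i)-\mu(\delta_{t,i}),\qquad X_t(\psi)=\chi_t\big[\gamma_t^2-2\gamma_t(Y_t-\mu(\delta_{t,i}))\big].$$
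Then $\hat\psi$ also minimizes $\sum_tX_t$. Hoeffding's lemma gives, conditionally,
$$\mathbb Ee^{X_t}\le e^{3\gamma_t^2/2},\qquad\mathbb Ee^{-X_t}\le1-p(1-e^{-\gamma_t^2/2})\le e^{-p\gamma_t^2/3}.$$

Let $\psi^0$ be the net point nearest to $\psi_i^*$. Since $\mu$ is $1/4$-Lipschitz, $\sum_t\gamma_t(\psi^0)^2\le1$. Put $\iota=\log(2T|\mathcal N|)$. By Ville's inequality and a union bound, with probability at least $1-1/T$ and at all times,
$$\frac p3\sum_t\gamma_t(\hat\psi)^2\le\sum_tX_t(\hat\psi)+\iota\le\sum_tX_t(\psi^0)+\iota\le\frac32+2\iota .$$

All arguments of $\mu$ lie in $[-2,3]$, where $\mu'\ge1/25$. Hence $\sum_t(y_t^\top(\hat\psi-\psi_i^*))^2=O(\iota/p)$. The regularizer adds at most $4$, which proves the first claim. The second follows from Cauchy–Schwarz and the bound $|y^\top(\psi-\psi')|\le3$ for $\psi,\psi'\in\Psi$. ∎
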